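# FAST MATRIX MULTIPLICATION CANNOT ACCELERATE EXACT TRANSFORMER DECODING

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A Transformer can process a known text by fast matrix multiplication, but it decodes by one matrix–vector product after another. We prove that in exact real arithmetic no decoder does essentially better. For $L$ layers of width $D$, MLP width $D_{\rm f}$, and $N$ cached positions, $T$ decoding steps require $\Theta(LDT(N+D_{\rm f}+T))$ gates $+,-,\times,/,\exp,\ln$. This holds when tokens from a vocabulary of size at least $D$ are revealed one at a time. It also holds when the hidden state is fed back, although the whole input is then given in advance and only one final scalar is requested. At width $N^a$, decoding $N$ tokens therefore has exponent $2+a$, while prefill has exponent at most $\omega(1,a,1)$. For large models with long contexts the leading constants are sharp: two operations and one memory load per stored number per token. With hidden-state feedback, the exponent and the load bound hold even for arbitrary smooth gates. The main tool is a sequential span theorem. It determines the order in which any circuit must acquire the network's exponentials, and what the circuit must read in between.

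## 1 INTRODUCTION

Transformer inference has two phases. In *prefill* the tokens are known, and many positions are processed together by matrix–matrix products. In *decoding* each position waits for the previous one. The standard decoder spends one multiplication, one addition, and one memory load on every weight and every key–value cache entry, for every token. These counts underlie the usual cost estimates for language models (Kaplan et al., 2020; Pope et al., 2023). They describe one algorithm, however, and need not be the complexity of the task.

For prefill, the schoolbook count is far from optimal. With $N$ tokens and width $N^a$, it is of order $N^{2+a}$. Fast matrix multiplication gives $N^{\omega(1,a,1)+o(1)}$, where $\omega(1,a,1)$ is the exponent of an $N\times N^a$ by $N^a\times N$ product. Building on Saha et al. (2026), Anonymous (2026) proved that this exponent is optimal for one exact attention head. The saving is polynomial for every $0<a\le1$. For $a\le0.32$ it is essentially the entire width (Vassilevska Williams et al., 2024).

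A sequential definition does not by itself exclude such savings. A linear recurrence can be advanced by repeated squaring. A linear function of a token can be tabulated for the whole vocabulary by one matrix product. *Can exact decoding also be reorganized to benefit from fast matrix multiplication?*

We prove that it cannot, without any complexity hypothesis. We treat two forms of decoding. In *token mode*, an outside party chooses each token after the previous output has been produced. In *latent mode*, the final hidden state of each step becomes the next input, as in continuous chain of thought (Hao et al., 2024).

### 1.1 Our contributions

1. **Main result: the schoolbook decoder is optimal.** Theorems 1 and 2 determine the cost of a multi-layer, multi-head decoder, with normalization and MLPs, up to an absolute constant. For long contexts they also determine the leading constants for operations and memory loads. Generating a sequence is thus polynomially more expensive than evaluating or checking a given one.

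2. **Technical core: a sequential span theorem.** Theorem 10 shows that every circuit acquires the network's exponentials in order. While it passes through a range of sublayers, the gradients of the values it reads must span the gradients of all sensitivities between those sublayers.

3. **Broader consequence: arbitrary smooth gates.** In latent mode, the exponent does not depend on the instruction set. Already for one iterated attention head, $\Omega(TNd)$ gates are necessary when each gate may be any smooth function of two reals (Theorem 3).

### 1.2 Related work

Our starting point is Anonymous (2026). That paper uses the theorem of Ax (1971) to show that attention's score differences lie in the span of a circuit's exponential inputs and logarithm outputs. Equation (4) below is a version of that statement for part of a circuit and for nested exponentials. Saha et al. (2026) introduced the circuit model for Transformers and proved a direct-sum bound for prefill. Lin & Myrisiotis (2026) transferred such bounds to programs with branching. Under SETH, Haverbeck et al. (2026) show that approximate attention needs $N^{1-o(1)}$ time per query after preprocessing. Saha & Ye (2024) study the memory traffic of prefill.

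Table 1: Lower-bound exponents for $N$ tokens at width $N^a$.

| Result | Task | Gates | Exponent |
|---|---|---|---|
| Saha et al. (2026) | Prefill, per head | Arithmetic, exp, ln | $\omega(1,a,a)$ |
| Anonymous (2026) | Prefill, one head | Arithmetic, exp, ln | $\omega(1,a,1)$, tight |
| **This work** | **Token decoding** | Arithmetic, exp, ln | $2+a$, **tight** |
| **This work** | **Latent decoding** | **Any smooth binary gates** | $2+a$, **tight** |

Matrix–vector multiplication is known to be hard when an arbitrary new vector arrives after preprocessing (Winograd, 1970; Clifford et al., 2015). We borrow several classical ideas: counting parameters by transcendence degree (Shoup & Smolensky, 1997; Bürgisser et al., 1997), measuring smooth communication by rank (Abelson, 1980), and cutting an execution into blocks (Hong & Kung, 1981). The calculus of differential forms that we use is due to Ax (1971) and Rosenlicht (1976).

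## 2 CIRCUIT MODEL AND DECODING LOWER BOUNDS

### 2.1 Circuit model and preliminaries

**The Transformer.** There are $L$ layers, each with $H$ heads of width $d$. Put $D=Hd$, and assume $D_{\rm f}\ge D$ and $N\ge d+1$. Fix $\varepsilon>0$, and let
$$\nu(h)=h/\sqrt{\varepsilon+\|h\|^2/D},\qquad \sigma(u)=e^u/(1+e^u).$$
Head $i$ of a layer has matrices $W_Q^i,W_K^i,W_V^i\in\mathbb R^{d\times D}$ and $W_O^i\in\mathbb R^{D\times d}$. Its cache initially holds $N$ pairs $k_j,v_j\in\mathbb R^d$.

Step $t$ starts from a vector $h=g_t$ and applies the layers in turn. In each layer, every head computes
$$q=W_Q^i\nu(h),\quad k_{N+t}=W_K^i\nu(h),\quad v_{N+t}=W_V^i\nu(h),\quad o^i=\sum_{j\le N+t}P_jv_j,$$
where $P=\mathrm{softmax}((q\cdot k_j)_j)$. The attention sublayer and the MLP sublayer then perform
$$h\leftarrow h+\sum_iW_O^io^i,\qquad u=W_1\nu(h),\qquad h\leftarrow h+W_2\big(u\odot\sigma(u)\big),$$
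with $u\in\mathbb R^{D_{\rm f}}$. Let $h_t$ be the final vector of step $t$ and $y_t$ its first coordinate. With position vectors $e_t$ and token embeddings $E_1,\dots,E_V$, where $V\ge2$, the two modes are
$$g_t=e_t+E_{w_t}\quad\text{(token mode)},\qquad g_t=e_t+\nu(h_{t-1}),\ \ h_0=0\quad\text{(latent mode)}.$$
The weights, initial caches, position vectors, and embeddings are independent real inputs.

**Circuits.** An extended arithmetic circuit (eAC) has gates $+,-,\times,/,\exp,\ln$ and free real constants. In a *smooth circuit*, each gate applies its own $C^\infty$ function to earlier values. Size is the number of gates. A circuit needs to be defined and correct only on some nonempty open set of inputs. *Free preprocessing* of some inputs means that arbitrary smooth functions of them are available at no cost.

A *token decoder* is a family of eACs $C_w$, indexed by words $w$ over $[V]=\{1,\dots,V\}$ of length at most $T$. Each $C_{wb}$ is obtained by appending gates to $C_w$. On a common open set, $C_w$ computes $y_{|w|}$ for every nonempty word $w$. A decoder may precompute anything it wishes about future tokens, and this work counts toward its size.

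**Loads.** A machine with $M$ registers evaluates the gates in order, with the nonconstant arguments of each gate in registers. Inputs and preprocessed values start in an unbounded slow memory. A *load* copies one real into a register, and stores are free. Since the circuit is arbitrary, recomputation is allowed.

A bounded-time program with comparisons or rounding follows one path on some open set (Lin & Myrisiotis, 2026). Our bounds therefore apply to such programs as well. In token mode, one shrinks the open set once for each word.

### 2.2 Decoding lower bounds

Define
$$R=2LD(N+D_{\rm f}+D),\qquad \kappa=1-\frac2L-\frac1{2H}-\frac2d,$$
$$\mathcal B=2\kappa RT+(L-1)(D-H)\binom T2 .$$
The number $R$ counts the initial cache entries and all layer weights other than $W_K,W_V$. For $L=H=32$ and $d=128$, we have $\kappa=29/32$.

**Theorem 1 (Token mode).** *For a token decoder and a uniformly random $w\in[V]^T$, let $s$ be the expected size of $C_w$, and let $s_{\rm tr}$ be its expected number of exp/log gates. Then*
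$$s\ge\mathcal B-\frac{8D}{V-1}s_{\rm tr},\qquad\text{and hence}\qquad s\ge\frac{\mathcal B}{1+8D/(V-1)}.$$
*The expected number of loads is at least $T(\kappa R-M)-\frac{4D}{V-1}s_{\rm tr}$.*

**Theorem 2 (Latent mode).** *Consider circuits computing the single scalar $y_T$, with free preprocessing of all inputs except $e_1$.*

1. *Every eAC has size at least $\mathcal B$.*
2. *Every smooth circuit of fan-in two has size at least $\kappa RT/2$.*
3. *Every smooth circuit, of any size, needs at least $T(\kappa R-M)$ loads.*

The same phenomenon occurs for one head, whose number of inputs does not grow with $T$.

**Theorem 3 (One iterated head).** *Let $1\le d<N$ and*
$$q_{t+1}=\frac{\sum_{j\le N}e^{q_t\cdot k_j}v_j}{\sum_{j\le N}e^{q_t\cdot k_j}}\in\mathbb R^d.$$
*Every smooth circuit of fan-in two computing the first coordinate of $q_{T+1}$ from $q_1$, the keys, and the values has at least $\lfloor T/2\rfloor\,(d(N-1)/2-1)$ gates. This holds with free preprocessing of the keys and values.*

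In step $t$, the standard decoder uses $(2+O(1/d))(R+2LD^2+2LDt)$ gates. With $O(D)$ registers, it loads each layer weight and cache entry once per step. Comparing these counts with Theorems 1 and 2 gives the following.

**Corollary 4 (Optimality of the standard decoder).** *The following hold in both modes.*

1. *If $L\ge8$, $d\ge16$, and $V\ge D$, the minimum eAC size is $\Theta(LDT(N+D_{\rm f}+T))$.*
2. *If $L,H,d,V/D\to\infty$ and $D+T=o(N+D_{\rm f})$, the minimum eAC size is $(2+o(1))RT$. If also $D=o(M)$ and $M=o(R)$, the minimum number of loads among eACs of size $O(RT)$ is $(1+o(1))RT$.*

In particular, fix $L\ge8$ and $H$, and take $T=N$, $d=\Theta(N^a)$, and $D_{\rm f}=4D$. Decoding costs $\Theta(N^{2+a})$. If instead $g_1,\dots,g_T$ are given, each layer needs only a constant number of rectangular matrix products and $O(N^2)$ further gates. Prefill, and hence checking a proposed latent trajectory, costs at most $N^{\omega(1,a,1)+o(1)}$.

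### 2.3 Proof overview

To each prefix of a circuit we attach a differential field, which records what the prefix has computed. If an exponential of the network is independent of this field, some derivation shifts it while fixing everything computed so far. Such a shift moves the exponents of the next sublayer, so those cannot have been computed either. This forces an order on the circuit and cuts it into one block per step.

The responses to these shifts form a *sensitivity matrix*, from which almost all weights and cache entries can be recovered. A block must read one earlier value for each parameter of this matrix. An eAC block must also spend one gate per parameter on values produced inside the block. These two sets of gates are disjoint, which gives the constant two.

In token mode, a decoder might finish part of a step before the token arrives. The exponentials belonging to different candidate tokens are algebraically independent. On average, each useful precomputed exponential therefore comes with $V-1$ wasted ones.

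**Why earlier arguments do not suffice.** Tensor rank does not distinguish $T$ successive matrix–vector products from one batched product. Classical online bounds do, but they need a new vector to arrive at each step. In token mode only $\log_2V$ bits arrive, and in latent mode nothing arrives.

## 3 THE SENSITIVITY MATRIX

We describe the target function by a *program*: a straight-line computation from inputs $x\in\mathbb R^n$ to a scalar $y$, using $+,-,\times,/,\sqrt{\ },\exp$. Its denominators are nonzero and its radicands are positive on all of $\mathbb R^n$. The program only specifies the function, and a circuit need not resemble it.

Write its exponentiations as $z_a=e^{p_a}$ for $a\in\mathcal A$. We call $p_a$ an *exponent* and $z_a$ an *exponential*. They are divided into *levels* $0,1,\dots,m$, of which only level $0$ may be empty. An exponent of level $k\ge1$ uses only exponentials of lower levels. Exponents of level $0$ use only earlier exponentials of level $0$.

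**Definition 5 (Sensitivity and mixing).** Replace each instruction $z_a=e^{p_a}$ by $z_a=e^{p_a+\beta_a}$, and set
$$J_{aa'}(x)=\left.\frac{\partial p_a}{\partial\beta_{a'}}\right|_{\beta=0}.$$
Let $J_{k',k}$ be the block with rows in level $k'$ and columns in level $k$. Let $J_{m+1,m}$ be the row of derivatives of $y$ with respect to the shifts in level $m$. The program is *mixing* if
$$\lambda^\top J_{k+1,k}\,c\not\equiv0\qquad\text{for all }1\le k\le m\text{ and all nonzero real vectors }\lambda,c.$$
For an interval $I\subseteq[m]$ of levels, let $J_I$ be the submatrix with rows and columns in $I$. Let $\rho(I)$ be the generic Jacobian rank of the map $x\mapsto J_I(x)$. Let $\tau(I)$ be the transcendence degree of its entries over $\mathbb R$.

**Example (one iterated head).** In Theorem 3, level $t$ consists of the exponents $q_t\cdot(k_j-k_1)$ for $2\le j\le N$. Restrict to $q_1=0$ and $v_1=-\sum_{j\ge2}v_j$. Every $q_t$ is then zero, and
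$$(J_{t+1,t})_{jj'}=\tfrac1N\,(k_j-k_1)\cdot v_{j'}\qquad(t<T). \tag{1}$$
This block ranges over all $(N-1)\times(N-1)$ matrices of rank at most $d$. The output row consists of the first coordinates of the vectors $v_{j'}/N$ and is also arbitrary. The program is therefore mixing, and any two consecutive levels have $\rho\ge d(2N-2-d)\ge d(N-1)$.

For the Transformer, each sublayer of each step is a level. An attention level has exponents $q\cdot(k_j-k_1)$, for $j\ge2$ and all heads. An MLP level has exponents $u_j$. The latent program has $2LT$ levels and empty level $0$. For a token word of length $t$, we put the first $t-1$ steps in level $0$, and step $t$ gives levels $1,\dots,2L$.

**Proposition 6 (Transformers are mixing).** *All these programs are mixing. Moreover, every nonzero real combination of the exponents in the first sublayer of step $t$ is a nonconstant function of $g_t$, for some choice of the weights, initial caches, and $g_1,\dots,g_{t-1}$.*

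**Proposition 7 (Sensitivity dimension).** *Let $0\le j<L$, and let $I$ consist of the levels in the last $L-j$ layers of step $t$. In both modes,*
$$\rho(I)\ge\kappa R-(j-1)\frac RL,\qquad \tau(I)\ge\kappa R-(j-1)\frac RL+(L-j)(D-H)(t-1).$$

Appendix A proves both propositions.

## 4 A SEQUENTIAL SPAN THEOREM

Fix a point $x^\star$ in the open set where the circuit is correct. Replace every function by its Taylor series in
$$\mathbb K=\operatorname{Frac}\mathbb R[[x-x^\star]].$$
Program values and sensitivities are analytic on $\mathbb R^n$, so this does not affect mixing, $\rho$, or $\tau$. The common constants of the partial derivatives $\partial_1,\dots,\partial_n$ in $\mathbb K$ are the real numbers.

A subfield is *differential* if it contains $\mathbb R$ and is stable under every $\partial_i$. A *state* is a differential subfield containing $x$. Executing a gate $\phi(f_1,\dots,f_r)$ adjoins the values $(\partial^\alpha\phi)(f_1,\dots,f_r)$ for all multi-indices $\alpha$. By the chain rule, the result is again a state. For an eAC gate, this amounts to adjoining its value.

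We use the $\mathbb K$-vector space $\Omega_{\mathbb K/F}$ of Kähler differentials and three standard facts in characteristic zero.

- Its linear functionals are the derivations of $\mathbb K$ that vanish on $F$.
- Elements are algebraically independent over $F$ exactly when their differentials are linearly independent.
- For $F\subseteq F'$, the kernel of $\Omega_{\mathbb K/F}\to\Omega_{\mathbb K/F'}$ is spanned by $dF'$.

An *exponential pair* is a pair $(p,z)$ with $z\ne0$ and $\partial_iz=z\,\partial_ip$ for all $i$. Its *form* is $\theta=dz/z-dp$. Each exponentiation in the program gives such a pair, and so does each exp/log gate.

**Lemma 8 (Relations among forms; after Ax and Rosenlicht).** *Let $F$ be differential, and let $\theta_\mu\in\Omega_{\mathbb K/F}$ be the forms of finitely many exponential pairs $(p_\mu,z_\mu)$.*

*(a) Their $\mathbb K$-linear relations are spanned by real ones. Hence every real-valued linear functional on their real span is induced by a derivation over $F$.*

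*(b) If $\sum\lambda_\mu\theta_\mu=0$ with $\lambda$ real, then $\sum\lambda_\mu p_\mu$ is algebraic over $F$. If $\theta_\mu=0$, then both $p_\mu$ and $z_\mu$ are algebraic over $F$.*

*Proof.* Since $\partial_iF\subseteq F$, the rule $f\,dg\mapsto(\partial_if)\,dg+f\,d(\partial_ig)$ defines an additive operator on $\Omega_{\mathbb K/F}$. It sends $\theta_\mu$ to $d(\partial_iz_\mu/z_\mu-\partial_ip_\mu)=0$. The space of relations is therefore stable under coordinatewise differentiation. Take its reduced row echelon basis. A derivative of a basis row vanishes in every pivot position, so it is zero. Thus the basis is real, proving (a).

For (b), we use Rosenlicht (1976, Proposition 4): if $\gamma_r\in F$ are $\mathbb Q$-linearly independent and $\sum_r\gamma_r\,dZ_r/Z_r=df$ in $\Omega_{\mathbb K/F}$, then $f$ and all $Z_r$ are algebraic over $F$. Write $\lambda=\sum_r\gamma_r\lambda^{(r)}$ with integer vectors $\lambda^{(r)}$ and $\mathbb Q$-independent reals $\gamma_r$. Apply the proposition with $Z_r=\prod_\mu z_\mu^{\lambda^{(r)}_\mu}$. □

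**Definition 9 (Known and fresh levels).** For a state $F$, let
$$\Lambda(F)=\Big\{\lambda\in\mathbb R^{\mathcal A}:\ \sum_a\lambda_a\theta_a=0\text{ in }\Omega_{\mathbb K/F}\Big\}.$$
Write $\mathbb R^{\le k}$ for the vectors supported on levels at most $k$. Level $k$ is *known* in $F$ if $\mathbb R^{\le k}\subseteq\Lambda(F)$. It is *fresh* if $\Lambda(F)\subseteq\mathbb R^{\le k-1}$.

The space $\Lambda(F)$ grows with $F$. By Lemma 8(b), level $k$ is known exactly when all exponents and exponentials up to level $k$ are algebraic over $F$.

A *block* is a sequence of consecutive gates. It *reads* the nonconstant arguments of its gates that were produced outside it.

**Theorem 10 (Sequential span theorem).** *Fix a mixing program and a state $F$ in which level $0$ is known.*

*(i) If level $k+1$ is not fresh in $F$, then level $k$ is known. If $y\in F$, then all levels are known.*

*Now let a block read values from $F$ and lead to the state $F'$. Let $I\subseteq[m]$ be an interval whose first level is fresh in $F$ and whose last level is known in $F'$.*

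*(ii) The gradient of every entry of $J_I$ lies in the $\mathbb K$-span of the gradients of the values read. In particular, the block reads at least $\rho(I)$ values.*

*(iii) If the block consists of eAC gates, it has at least $\rho(I)+\tau(I)$ gates.*

We prove the three parts in turn.

**1. Shifts force an order.** The first step realizes the shifts of Definition 5 inside $\mathbb K$.

**Lemma 11 (Shifts are derivations).** *For any program and state $F$, let $c\perp\Lambda(F)$. There is a derivation $\delta$ of $\mathbb K$ over $F$ with $\theta_a(\delta)=c_a$ for all $a$. For every such $\delta$ and every program value $f$,*
$$\delta f=\sum_ac_a\left.\frac{\partial f}{\partial\beta_a}\right|_{\beta=0},\qquad \delta\partial_if=\partial_i\delta f. \tag{2}$$
*Consequently,*
$$\lambda^\top Jc=0\qquad\text{for every }\lambda\in\Lambda(F). \tag{3}$$

*Proof.* Existence is Lemma 8(a). We have $\delta x=0$ and $\delta z_a=z_a(\delta p_a+c_a)$, so the first identity follows by induction along the program. The commutator $\zeta=[\delta,\partial_i]$ is a derivation that kills $\mathbb R(x)$ and satisfies $\zeta z_a=z_a\zeta p_a$. By the same induction, it kills every program value. Finally, $\lambda\cdot p$ is algebraic over $F$ by Lemma 8(b), so $0=\delta(\lambda\cdot p)=\lambda^\top Jc$. □

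*Proof of Theorem 10(i).* Write $\Lambda=\Lambda(F)$. Suppose $\lambda\in\Lambda$ has its highest nonzero component in level $k+1\ge2$. We claim that
$$\mathbb R^{\le k}\subseteq\Lambda+\mathbb R^{\le k-1}.$$
Otherwise some $c\perp\Lambda+\mathbb R^{\le k-1}$ has a nonzero level-$k$ component $c_k$. Equation (3) and triangularity give
$$0=\lambda^\top Jc=\lambda_{k+1}^\top J_{k+1,k}c_k,$$
which contradicts mixing.

The claim supplies a vector of $\Lambda$ with highest level $k$, so it can be applied again one level down. Since level $0$ is known, descending induction gives $\mathbb R^{\le k}\subseteq\Lambda$. This proves the first assertion. If $y\in F$, then $\delta y=0$ for every derivation in Lemma 11. The same argument then starts at $k=m$, using the output row. □

**2. A block must read the sensitivities.** The next lemma extends the fact that $e^{uv}$ cannot be assembled algebraically from functions of $u$ and functions of $v$. Appendix B derives it from Ax's theorem.

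**Lemma 12 (Separation of variables).** *Let $\mathbb R\subseteq F\subseteq\mathbb K$, and let $\xi$ be a derivation of $\mathbb K$ over $\mathbb R$ with $\xi F\subseteq F$. Suppose that $z\ne0$, that $\xi z=z\,\xi p$, and that $p,z$ are algebraic over $F(\ker\xi)$. Then $\xi p$ is algebraic over $F$.*

*Proof of Theorem 10(ii).* Let $f_1,\dots,f_r$ be the values read. Their Jacobian has entries in $F$, so its kernel is spanned by vectors in $F^n$. Take one such vector and view it as a derivation $\xi=\sum_i\xi_i\partial_i$. It suffices to show that $\xi$ kills $J_I$.

We have $\xi F\subseteq F$ and $\xi f_1=\dots=\xi f_r=0$. By the chain rule, $\xi$ kills every element adjoined by the block. Hence $F'\subseteq F(\ker\xi)$. For an exponent $a$ in $I$, both $p_a$ and $z_a$ are algebraic over $F'$. Lemma 12 shows that $\xi p_a$ is algebraic over $F$.

Let $a'$ be any exponent in $I$. By freshness, its coordinate vector is orthogonal to $\Lambda(F)$. Let $\delta$ be a corresponding derivation from Lemma 11. It kills $\xi p_a$ and every $\xi_i$, so (2) gives
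$$0=\delta(\xi p_a)=\sum_i\xi_i\,\partial_i\delta p_a=\xi J_{aa'}.\qquad\square$$

**3. An eAC pays twice.** We bound the gates that use outside values and the remaining gates separately.

*Proof of Theorem 10(iii).* An arithmetic gate with no argument produced inside the block has its value in $F$. Delete it and treat its value as an outside value. Repeating this changes neither $F$ nor $F'$. Each remaining gate has at most one outside argument, counting constants. Call the gate *outer* if it has one and *inner* otherwise. By part (ii), there are at least $\rho(I)$ outer gates. We show that there are at least $\tau(I)$ inner gates.

Let $(p_\mu,z_\mu)$ be the exponential pairs of the block's exp/log gates. By induction over the gates, their forms span the kernel of $\Omega_{\mathbb K/F}\to\Omega_{\mathbb K/F'}$. This kernel contains $\theta_a$ for every exponent $a$ in $I$. Lemma 8 gives real numbers $r_{a\mu}$ such that
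$$p_a-\sum_\mu r_{a\mu}p_\mu\quad\text{is algebraic over }F. \tag{4}$$

For each exponent $a'$ in $I$, choose a derivation $\delta_{a'}$ corresponding to its coordinate vector. By Lemma 8(a), we may require every $\theta_\mu(\delta_{a'})$ to be real. Write $\Delta f=(\delta_{a'}f)_{a'}$. Then $\Delta$ vanishes on $F$, and
$$\Delta z_\mu/z_\mu-\Delta p_\mu\quad\text{is a real vector.} \tag{5}$$

We build a field $G$, starting from $\mathbb R$ and adjoining at most one element per inner gate. We maintain two properties for the gates processed so far. For every gate value $f$, the vector $\Delta f$ is a $\mathbb K$-multiple of a vector over $G$. For every exp/log gate, $\Delta p_\mu$ itself is a vector over $G$.

- At an outer arithmetic gate, $\Delta f$ is a multiple of the vector of its inside argument. Nothing is adjoined.
- At an outer exp/log gate, one term of (5) is zero, so both are real. Nothing is adjoined.
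- At an inner arithmetic gate, $\Delta f=\alpha v+\alpha'v'$ with $v,v'$ over $G$. Adjoin $\alpha'/\alpha$ if $\alpha\ne0$.
- At an inner exp/log gate, one term of (5) equals $\alpha v$ with $v$ over $G$. Adjoin $\alpha$. Both terms are then vectors over $G$.

By (2) and (4), row $a$ of $J_I$ equals $\Delta p_a=\sum_\mu r_{a\mu}\Delta p_\mu$. All entries of $J_I$ therefore lie in $G$, whose transcendence degree is at most the number of inner gates. □

## 5 FROM THE SPAN THEOREM TO LATENT DECODING

We first check that preprocessing gives no head start.

**Lemma 13 (The initial state).** *Split the inputs as $x=(x',x'')$. Let $C\subseteq\mathbb K$ be the fraction field of the power series in $x''$ alone. If $\lambda\in\Lambda(C(x'))$, then $\lambda\cdot p$ does not depend on $x'$.*

*Proof.* In $\Omega_{\mathbb K/C}$ we have $\sum_a\lambda_a\theta_a=\sum_if_i\,dx_i'$ for some $f_i\in\mathbb K$. Each $\partial/\partial x_i'$ is a derivation over $C$ on which every $\theta_a$ vanishes. Hence all $f_i$ are zero. By Lemma 8(b), $\lambda\cdot p$ is algebraic over $C$, so these derivations kill it. □

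**Proposition 14 (Adding the blocks).** *Let a mixing program have empty level $0$, and suppose every nonzero real combination of its level-1 exponents depends on $x'$. Then $\Lambda(C(x'))=0$. Moreover, let $I_1,\dots,I_r$ be disjoint intervals of levels. Any circuit computing $y$ with free preprocessing of $x''$ satisfies the following bounds.*

1. *If it is an eAC, its size is at least $\sum_t(\rho(I_t)+\tau(I_t)-1)$.*
2. *If it is smooth of fan-in two, its size is at least $\sum_t(\rho(I_t)/2-1)$.*
3. *If it is smooth, it needs at least $\sum_t(\rho(I_t)-M)$ loads.*

*Proof.* Let $F_0=C(x')$, and let $F_i$ be the state after $i$ gates. If $\Lambda(F_0)\ne0$, Theorem 10(i) shows that it contains a nonzero vector supported on level $1$. This contradicts Lemma 13. Thus every positive level is fresh at the start. By Theorem 10(i), every level is known at the end.

List the intervals in increasing order. Let $i_t$ be the last index at which the first level of $I_t$ is fresh. Let $j_t$ be the first index at which its last level is known. Then $i_t<j_t$, and Theorem 10 applies to the block of gates $i_t+1,\dots,j_t$.

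At index $i_{t+1}+1$, the first level of $I_{t+1}$ is no longer fresh, so all of $I_t$ is known. Hence $j_t\le i_{t+1}+1$. The blocks become disjoint when the last gate of each is removed. This gives the first two bounds, since a gate of fan-in two reads at most two values.

Every value read by a block is either in a register when its first gate runs, or is loaded between its first and last gates. These time intervals are disjoint for different blocks, which gives the third bound. □

*Proof of Theorem 2.* By Proposition 6, we may apply Proposition 14 with $x'=e_1$. Let $I_t$ be the levels of step $t$. Proposition 7 with $j=0$ gives
$$\rho(I_t)\ge\kappa R+2,\qquad \tau(I_t)\ge\kappa R+L(D-H)(t-1).$$
Summing over $t$ proves all three statements. □

*Proof of Theorem 3.* Take $x'=q_1$. Every nonzero combination of the exponents $q_1\cdot(k_j-k_1)$ depends on $q_1$. Apply Proposition 14 to $\lfloor T/2\rfloor$ disjoint pairs of consecutive levels, and use (1). □

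## 6 DECODING WITH A FINITE VOCABULARY

Fix $w\in[V]^T$. Its *candidates* are the words $w_{<t}b$ with $t\in[T]$ and $b\in[V]$. They include the nonempty prefixes of $w$. The *exponentials of a candidate* are those computed in its last step.

**Lemma 15 (Independence of candidates).** *The exponentials of all candidates of $w$ are jointly algebraically independent over $\mathbb R(x)$.*

*Proof.* Evaluate all candidates in one program, in which level $k$ consists of sublayer $k$ of every candidate. We show that $\Lambda=\Lambda(\mathbb R(x))$ is zero. This suffices because the forms $\theta_a$ lie in the span of the equally many differentials $dz_a$.

Suppose otherwise, and choose a nonzero $\lambda\in\Lambda$ whose highest level $k$ is minimal. Let $v$ be a longest candidate on which $\lambda$ has a nonzero level-$k$ component, and put $t=|v|$.

Assume first that $k\ge2$. Since $\Lambda\cap\mathbb R^{\le k-1}=0$, we may choose $c\perp\Lambda$ with any prescribed components below level $k$. Prescribe a coordinate vector in sublayer $k-1$ of $v$. Among exponents of level at most $k$, this shift affects only sublayer $k$ of $v$ and of longer candidates. By the choice of $v$ and Proposition 6, $\lambda^\top Jc\ne0$. This contradicts (3).

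Now assume that $k=1$. By Lemma 13 with $x'=x$, the function $\lambda\cdot p$ is constant. Write the contribution of $w_{<t}b$ as $f_b(e_t+E_b)$, suppressing the weights, initial caches, and $g_1,\dots,g_{t-1}$. Shorter candidates do not involve $e_t$. Differentiating in $e_t$ gives
$$\sum_b\nabla f_b(e_t+E_b)=0.$$
The $V$ vectors $e_t+E_b$ and the suppressed arguments can all be chosen independently. Hence each $f_b$ is affine. It is also bounded, since it is a polynomial in the bounded vector $\nu(e_t+E_b)$. Each $f_b$ is therefore constant, contradicting Proposition 6. □

*Proof of Theorem 1.* For a word $v$, let $K_v$ be the field generated over $\mathbb R(x)$ by the values of its program. Let $F_v$ be generated over $K_v$ by the gate values of $C_v$. This is a state, and level $0$ of the program for $vb$ is known in it. Let $j(v,b)$ be the largest $j\le L$ such that level $2j$ of that program is known in $F_v$. It counts the layers already prepared for the token $b$.

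*The cost of one step.* Put $j_t=j(w_{<t},w_t)$, and suppose $j_t\le L-2$. Level $2j_t+2$ is not known in $F_{w_{<t}}$, so level $2j_t+3$ is fresh. The gates appended in step $t$ compute $y_t$, so they make every level known. Apply Theorem 10 and Proposition 7 to the last $L-j_t-1$ layers. Step $t$ has at least
$$2\kappa R+(L-1)(D-H)(t-1)-j_t\big(2R/L+D(t-1)\big) \tag{6}$$
gates and at least $\kappa R-M-j_tR/L$ loads. For $j_t\ge L-1$, both quantities are nonpositive, so the bounds still hold.

*The cost of preparation.* One layer of step $t$ has $m_t=H(N+t-1)+D_{\rm f}$ exponentials. All prepared exponentials are algebraic over $F_w$. By Lemma 15, those with $b\ne w_t$ are algebraically independent over $K_w$. The transcendence degree of $F_w$ over $K_w$ is at most the number of exp/log gates in $C_w$. Hence
$$\mathbb E\sum_t\sum_{b\ne w_t}m_t\,j(w_{<t},b)\le s_{\rm tr}.$$
Given $w_{<t}$, the token $w_t$ is uniform. The last inequality therefore reads
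$$(V-1)\sum_tm_t\,\mathbb Ej_t\le s_{\rm tr}. \tag{7}$$
Since $D\le D_{\rm f}$, we have $R/L\le4Dm_t$ and $2R/L+D(t-1)\le8Dm_t$. Sum (6) and the load bound over $t$, take expectations, and apply (7). □

## 7 EXTENSIONS AND SCOPE

**Recurrent networks.** Proposition 14 also gives sharp bounds outside Transformers.

**Corollary 16.** *Let $h_{t+1}=\tanh(Wh_t)$ with $W\in\mathbb R^{D\times D}$. Every smooth circuit computing the first coordinate of $Wh_T$ from $(W,h_0)$ needs at least $\lfloor T/2\rfloor(D^2-M)$ loads, even with free preprocessing of $W$. With $O(D)$ registers, $TD^2/2+O(D^2)$ loads suffice.*

*Proof.* Use the exponents $2Wh_t$. At $h_0=0$, the block between consecutive levels is $W$, and the output row is half the first row of $W$. The program is thus mixing, and two consecutive levels have $\rho\ge D^2$. Apply Proposition 14 with $x'=h_0$.

For the upper bound, alternate triangular sweeps, in the spirit of Eisenstat (1981). Keep the diagonal of $W$ in registers, and let $W_-,W_+$ be its strictly lower and upper parts. Given $h_t$ and $W_+h_t$, one downward pass over the rows of $W_-$ produces both $h_{t+1}$ and $W_-h_{t+1}$. An upward pass over $W_+$ performs the next step symmetrically. □

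**Scope and open directions.** The results concern exact real computation of a single sequence. They do not cover finite precision or batches of sequences. Theorem 3 needs some smoothness: with merely continuous gates, Kolmogorov's superposition theorem (1957) gives circuits whose size is independent of $T$.

Token mode needs tokens that the decoder cannot predict. Under greedy selection, the tokens are constant on an open set of inputs, and on that set decoding reduces to prefill. Speculative decoding exploits this kind of predictability (Leviathan et al., 2023), and Theorem 1 does not rule it out. Theorem 2 shows that no comparable saving exists for exact latent decoding.

We determine the cost of $W_K$, $W_V$, and the appended cache entries only within the overall constant of Corollary 4(1). Their exact leading constants remain open, as does the cost of token mode for vocabularies much smaller than $D$.

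## 8 CONCLUSION

Exact prefill and exact decoding have different exponents. The exponentials of a Transformer can be acquired only in order, so every circuit splits into blocks corresponding to the decoding steps. Each block must read and combine the weights and cache again. The familiar per-token operation and memory counts are therefore lower bounds for the task itself.

## REFERENCES

H. Abelson. Lower bounds on information transfer in distributed computations. *Journal of the ACM*, 27(2), 1980.

Anonymous. Exact softmax attention has the rectangular matrix-multiplication exponent in extended arithmetic circuits. Submission to ICLR 2027, 2026.

J. Ax. On Schanuel's conjectures. *Annals of Mathematics*, 93(2):252–268, 1971.

P. Bürgisser, M. Clausen, and M. A. Shokrollahi. *Algebraic Complexity Theory*. Springer, 1997.

R. Clifford, A. Grønlund, and K. G. Larsen. New unconditional hardness results for dynamic and online problems. *FOCS*, 2015.

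S. C. Eisenstat. Efficient implementation of a class of preconditioned conjugate gradient methods. *SIAM Journal on Scientific and Statistical Computing*, 2(1), 1981.

S. Hao et al. Training large language models to reason in a continuous latent space. arXiv:2412.06769, 2024.

L. Haverbeck, C. Amo Alonso, A. F. Posada-Moreno, S. Trimpe, and M. Pavone. Efficiently approximating attention is hard. arXiv:2609.37261, 2026.

J.-W. Hong and H. T. Kung. I/O complexity: The red-blue pebble game. *STOC*, 1981.

J. Kaplan et al. Scaling laws for neural language models. arXiv:2001.08361, 2020.

A. N. Kolmogorov. On the representation of continuous functions of many variables by superposition of continuous functions of one variable and addition. *Doklady Akademii Nauk SSSR*, 114, 1957.

Y. Leviathan, M. Kalman, and Y. Matias. Fast inference from transformers via speculative decoding. *ICML*, 2023.

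Y. Lin and D. Myrisiotis. Transformers are hard for machines, not only for circuits. arXiv:2612.33089, 2026.

R. Pope et al. Efficiently scaling transformer inference. *MLSys*, 2023.

M. Rosenlicht. On Liouville's theory of elementary functions. *Pacific Journal of Mathematics*, 65(2):485–492, 1976.

B. Saha and C. Ye. I/O complexity of attention, or how optimal is FlashAttention? *ICML*, 2024.

B. Saha, Y. Xu, C. Ye, and H. Yu. On the computational hardness of transformers. *STOC*, 2026. arXiv:2603.11332.

V. Shoup and R. Smolensky. Lower bounds for polynomial evaluation and interpolation problems. *Computational Complexity*, 6(4), 1997.

V. Vassilevska Williams, Y. Xu, Z. Xu, and R. Zhou. New bounds for matrix multiplication: From alpha to omega. *SODA*, 2024.

S. Winograd. On the number of multiplications necessary to compute certain functions. *Communications on Pure and Applied Mathematics*, 23, 1970.

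## A SENSITIVITIES OF A TRANSFORMER

### A.1 Sublayer Jacobians

Consider one sublayer with input $h$, output $h^{\rm out}$, exponents $p$, and shifts $\beta$. Holding earlier cache entries fixed, put
$$A=\frac{\partial p}{\partial h},\qquad B=\frac{\partial h^{\rm out}}{\partial\beta},\qquad \Phi=\frac{\partial h^{\rm out}}{\partial h}$$
at $\beta=0$. We have $B=UY$, where the *write matrix* $U$ is $W_2$ or $[W_O^1\cdots W_O^H]$. The Jacobian $\nu'$ of $\nu$ is invertible everywhere because $\varepsilon>0$.

For an MLP sublayer,
$$A=W_1\nu',\qquad Y=\operatorname{diag}(u_j\sigma'(u_j)),\qquad \Phi=\mathrm{Id}+B\operatorname{diag}\Big(1+\frac{\sigma(u_j)}{u_j\sigma'(u_j)}\Big)A. \tag{8}$$

For attention in step $t$, row $(i,j)$ of $A$ is $(k_j-k_1)^\top W_Q^i\nu'$ when $j<N+t$. Column $(i,j)$ of $B$ is $P_jW_O^i(v_j-o^i)$. Here $k_j,v_j,P_j$ belong to head $i$. Also,
$$\Phi=\mathrm{Id}+BA+\sum_iP_{N+t}^iW_O^iW_V^i\nu'. \tag{9}$$
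Columns $2,\dots,d+1$ of head $i$ in $B$ form the matrix $W_O^iS^i$, where
$$S^i=\big[P_j(v_j-o^i)\big]_{j=2}^{d+1}.$$
The matrix $S^i$ is generically invertible. To see this, set $W_Q^i=W_V^i=0$, let $v_2,\dots,v_{d+1}$ be a basis, and choose $v_1$ so that $o^i=0$.

These formulas show that $A$ and $B$ have generic rank $D$ in both kinds of sublayer. Within a step, the chain rule gives
$$J_{k+1,k}=A_{k+1}B_k,\qquad J_{k+1,k-1}=A_{k+1}\Phi_kB_{k-1}. \tag{10}$$
Between latent steps, the first identity has the additional middle factor $\nu'(h_t)$. For the output row, it holds with $A_{m+1}=(1,0,\dots,0)$.

### A.2 Proof of Proposition 6

First set all write matrices to zero. Every sublayer of step $t$ then has input $g_t$, and $g_1,\dots,g_t$ can be chosen freely through the position vectors. We claim that, under this restriction, $\lambda^\top A\not\equiv0$ and $Yc\not\equiv0$ for all nonzero real $\lambda,c$. For an MLP this follows from (8).

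For attention, choose a head where $\lambda$ is nonzero. Give it $W_Q=W_K=[\mathrm{Id}_d\ \ 0]$, and set the other query matrices to zero. Its earlier keys can be arbitrary small vectors, and its new key equals $q$. Thus
$$\lambda\cdot p=\lambda_{N+t}\,q\cdot(q-k_1)+q\cdot\sum_{2\le j<N+t}\lambda_j(k_j-k_1).$$
For suitable earlier keys, this is a nonconstant function of $q$, and hence of $g_t$. This proves the claim for $A$ and the second assertion of the proposition.

Next choose a head where $c$ is nonzero, and give it $W_Q=0$ and $W_V=[\mathrm{Id}_d\ \ 0]$. Its attention is uniform, and its values can be arbitrary small vectors. Put $c_1=0$, and let $\bar c$ be the mean of $c_1,\dots,c_{N+t}$. This head's part of $Yc$ is $\frac1{N+t}\sum_j(c_j-\bar c)v_j$, which is not identically zero.

Now restore the write matrices, multiplied by a scalar $\gamma$. By (10),
$$\lambda^\top J_{k+1,k}c=\gamma\,(\lambda^\top A_{k+1})\big|_{\gamma=0}\;U_k\;(Y_kc)\big|_{\gamma=0}+O(\gamma^2),$$
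with an invertible factor $\nu'$ before $U_k$ between latent steps. The vectors on both sides of $U_k$ are nonzero and do not involve its entries. The coefficient of $\gamma$ is therefore nonzero. □

### A.3 Proof of Proposition 7

Put $L'=L-j$ and $R_1=R/L$, and number the levels of $I$ as $1,\dots,2L'$. We recover the parameters of these $L'$ layers from $J_I$ and the following side list:

1. all matrices $W_V^i$ in these layers;
2. the matrices $W_Q^i,W_O^i$ and the initial keys of the first of these layers, and $W_2$ of the last;
3. in every head, the first $d+1$ keys and values, the output $o^i$, and the weights $P_1,\dots,P_N,P_{N+t}$;
4. the input of every sublayer, and the vectors $u,e^u$ of every MLP.

Item 1 has $L'D^2$ entries. Item 2 has $2D^2+ND+DD_{\rm f}\le R_1$ entries. Since $D\le D_{\rm f}$, the number of entries per layer in items 3 and 4 is
$$2Dd+\big(5D+2D_{\rm f}+H(N+1)\big)\le\frac{R_1}{2H}+\frac{2R_1}d .$$

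Let $Z$ be the field of elements of $\mathbb K$ that are algebraic over the field generated by $\mathbb R$, the entries of $J_I$, and this list. It contains the entries of every $\nu'$ and $S^i$. Each $W_O^i$ is a submatrix of $B$ multiplied by $(S^i)^{-1}$. Hence (8) and (9) give
$$\Phi_k=\mathrm{Id}+B_k\Gamma_k,$$
where $\Gamma_k$ has entries in $Z$ whenever $A_k$ does.

*Recovering the Jacobians.* The side list gives an invertible $D\times D$ submatrix of $B_1$. From $J_{2,1}=A_2B_1$ we obtain $A_2$, and then $B_1$, over $Z$. Suppose $A_k$ and $B_{k-1}$ are over $Z$, where $2\le k<2L'$. By (10),
$$J_{k+1,k-1}=(A_{k+1}+J_{k+1,k}\Gamma_k)B_{k-1}.$$
Since $B_{k-1}$ has a right inverse, $A_{k+1}$ is over $Z$. Since $A_{k+1}$ has a left inverse, so is $B_k$. This recovers $A_2,\dots,A_{2L'}$ and $B_1,\dots,B_{2L'-1}$.

*Recovering the parameters.* In an MLP, $A$ gives $W_1$ and $B$ gives $W_2$. In an attention head, $A$ and the first $d+1$ keys give $W_Q^i$, and then every initial key. Similarly, $B$ and $S^i$ give $W_O^i$, and then every initial value. Item 2 covers the two missing Jacobians $A_1$ and $B_{2L'}$.

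Thus $Z$ contains $L'R_1+L'D^2$ distinct input variables. Their gradients lie in the span of the gradients of $J_I$ and the side list. Subtracting the length of the list gives
$$\rho(I)\ge(L'-1)R_1-L'R_1\Big(\frac1{2H}+\frac2d\Big)\ge\kappa R-(j-1)R_1. \tag{11}$$

*The appended cache.* Add the remaining $L'H(t-1)$ attention weights to the side list. The matrices $B$ now also give the $L'D(t-1)$ value coordinates appended in earlier steps. We claim that these coordinates are algebraically independent over the field of layer weights and initial caches. Counting transcendence degrees then gives the bound (11) for $\tau(I)$ with the additional term $L'(D-H)(t-1)$, as required.

The stacked value matrix of a layer is generically invertible, and $\nu$ has an algebraic inverse. It therefore suffices to prove the claim for the inputs of the attention sublayers in steps $t'<t$. Order these vectors by step and then by layer.

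We have $\Lambda(\mathbb R(x))=0$, by Proposition 14 in latent mode and by the proof of Lemma 15 in token mode. Neither argument uses the present proposition. Lemma 11 therefore supplies a derivation over $\mathbb R(x)$ for every shift. To the first layer of step $t'$, assign the derivations $\partial/\partial e_{t'}$. To each later layer, assign the shifts of the preceding MLP.

All these derivations kill the layer weights and initial caches. Applied to the ordered vectors, they give a block triangular matrix. Each diagonal block is $\mathrm{Id}$ or an MLP matrix $B$, and so has rank $D$. The differentials of the coordinates are therefore linearly independent, proving the claim. □

## B PROOF OF THE SEPARATION LEMMA

We use Ax (1971, Theorem 3) for one derivation. Let $\xi$ be a derivation of a field of characteristic zero, with constant field $C$. Suppose $z_i\ne0$ and $\xi z_i=z_i\,\xi p_i$ for $i=1,\dots,k$, where $k\ge1$. If $\xi p_1,\dots,\xi p_k$ are linearly independent over $\mathbb Q$, then
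$$\operatorname{trdeg}_CC(p_1,\dots,p_k,z_1,\dots,z_k)\ge k+1. \tag{12}$$

*Proof of Lemma 12.* Suppose $\xi p$ is transcendental over $F$.

*Reduction to a curve.* Choose $t_1,\dots,t_r\in\ker\xi$, algebraically independent over $F$, such that $p,z$ are algebraic over $F(t_1,\dots,t_r)$. Differentiating the minimal polynomial of $p$ shows that $\xi p\in F(t_1,\dots,t_r,p)$. Hence $d(\xi p)$ is a nonzero combination of the $dt_i$ in $\Omega_{\mathbb K/F}$. After reordering, the coefficient of $dt_r$ is nonzero.

Replace $F$ by the $\xi$-stable field $F(t_1,\dots,t_{r-1})$, and write $t=t_r$. Extend $\xi$ to an algebraic closure of $\mathbb K$, and let $\bar F$ be the algebraic closure of $F$ there. Then $\bar F(t,p,z)$ is the function field of a curve over $\bar F$. It is stable under $\xi$, and $\xi p$ is a nonconstant function on the curve.

*Specialization.* For all but finitely many $\alpha\in\mathbb R$, there is an unramified place above $t=\alpha$ at which $p$, $z$, and $1/z$ are regular. Choose one. It embeds the function field in $\bar F((t-\alpha))$.

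Since $\xi(t-\alpha)=0$, applying $\xi$ coefficientwise to Laurent series agrees with $\xi$ on $\bar F(t)$. Derivations extend uniquely to algebraic extensions, so the two agree on the whole function field. Let $p_\alpha,z_\alpha\in\bar F$ be the values of $p,z$ at the chosen place. Taking constant terms gives
$$z_\alpha\ne0,\qquad \xi z_\alpha=z_\alpha\,\xi p_\alpha,$$
and shows that $\xi p_\alpha$ is the value of $\xi p$ at that place.

*Counting values.* The minimal polynomials of $p$ and $z$ over $\bar F(t)$ involve finitely many elements of $\bar F$. After discarding finitely many more $\alpha$, all $p_\alpha,z_\alpha$ are therefore algebraic over one finitely generated extension of $\mathbb R$. By (12), the elements $\xi p_\alpha$ span a finite-dimensional space over $\mathbb Q$. In particular, they form a countable set.

A nonconstant function on a curve takes each value at only finitely many places. It must therefore take uncountably many values at our uncountably many places. This is a contradiction. □
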